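# Zeroth-Order Smooth Convex Optimization Accelerates on Every Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth convex function over a known convex body in $\mathbb R^d$ from function values alone. We give a randomized algorithm that reaches accuracy $\varepsilon$ with $\tilde O(d\sqrt{\Gamma/\varepsilon})$ queries on **every** convex body, where $\Gamma$ is the affine-invariant curvature of the function. It queries only feasible points and tolerates adversarial noise of order $\varepsilon^2/(\Gamma d^2)$, up to logarithms. This rate cannot be obtained by feeding full finite-difference gradients to a deterministic first-order method, since on the cube such methods need $\tilde\Omega(\min\{d,\Gamma/\varepsilon\})$ gradients. By a recent Euclidean lower bound, for $\varepsilon\ge\Gamma/d^2$ our bound is optimal up to a constant on the spectral-norm ball and up to $\sqrt{\log d}$ on the cube. The main tool is a dimension-free accelerated rate governed by the trace of the Hessian and the Gaussian width of the search region. Our bounds count queries, not arithmetic.

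## 1 Introduction

The subject of this paper is the problem
$$\operatorname*{minimize}_{x\in\mathcal X\subset\mathbb R^d} f(x),\tag{1}$$
where $f$ is smooth and convex, $\mathcal X$ is known, and $f$ can be accessed only through noisy evaluations. The natural geometry of (1) is often not Euclidean. Simulation parameters and adversarial perturbations range over boxes, and weight matrices are often measured in the spectral norm.

Cai, Lou, McKenzie and Yin (2021), building on Wang et al. (2018) and Cai et al. (2022), solve (1) with $\tilde O(s/\varepsilon)$ queries under two structural hypotheses. The gradients are $s$-sparse, and the (block) Hessians are bounded in the entrywise $\ell_1$ norm. The second hypothesis serves only to control finite-difference errors, but it is also a form of smoothness with respect to $\|\cdot\|_\infty$. We ask what such smoothness gives on its own, with no sparsity.

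For gradient methods the answer is discouraging. Let $\Gamma$ be the curvature of $f$ on $\mathcal X$ (Assumption 1). The Frank–Wolfe method needs $O(\Gamma/\varepsilon)$ gradients on any body (Jaggi, 2013). On the Euclidean ball, acceleration reduces this to $O(\sqrt{\Gamma/\varepsilon})$. On a high-dimensional cube, Frank–Wolfe is optimal up to a logarithm (Guzmán and Nemirovski, 2015). This is the $\ell_\infty$ barrier to acceleration. Since a gradient costs about $d$ function values, one would expect the zeroth-order complexity of the cube to be about $d\,\Gamma/\varepsilon$.

### 1.1 Contributions

We show that the barrier disappears when function values are counted.

1. **Acceleration on every body** (Theorem 3.3 and Corollary 3.4). Problem (1) can be solved with $O(d\log d\,\sqrt{\Gamma/\varepsilon})$ feasible queries if $\mathcal X$ is centrally symmetric. In general the same holds with a higher power of $\log d$. Noise of order $\varepsilon^2/(\Gamma d^2)$, up to logarithms, is allowed.
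2. **A dimension-free rate** (Theorem 3.2). Suppose $f$ is convex on $\mathbb R^d$, $\operatorname{tr}\nabla^2f\le H$, and a known compact convex set of Gaussian width $w$ contains a minimizer. If the noise is small enough, then $O(1+w\sqrt{H/\varepsilon})$ queries suffice.
3. **Optimality** (Proposition 4.1). The Euclidean lower bound of Dorn et al. (2026) transfers to the other bodies in the table below.

| Feasible set | Gradients needed | Function values that suffice |
|---|---|---|
| Euclidean ball | $\sqrt{\Gamma/\varepsilon}$ | $d\sqrt{\Gamma/\varepsilon}$ (known) |
| $\ell_p$ ball, fixed $p>2$ | $(\Gamma/\varepsilon)^{p/(p+2)}$ | $d\sqrt{\Gamma/\varepsilon}$ |
| Cube | $\Gamma/(\varepsilon\log d)$ | $d\sqrt{\log d}\,\sqrt{\Gamma/\varepsilon}$ |
| Spectral ball in $\mathbb R^{n\times n}$, $d=n^2$ | $\Gamma/(\varepsilon\log d)$ | $d\sqrt{\Gamma/\varepsilon}$ |

The middle column is due to Guzmán and Nemirovski (2015). It concerns deterministic methods and holds up to $d$ gradients ($n$ in the last row).

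For example, take the cube and $\varepsilon=\Gamma/d$. Finite-difference Frank–Wolfe, finite-difference Euclidean acceleration, and cutting-plane methods (Lee et al., 2018) all give about $d^2$ queries. Our bound is $O(d^{3/2}\sqrt{\log d})$.

### 1.2 Relation to prior work

Accelerated random search is due to Nesterov and Spokoiny (2017). Gorbunov et al. (2022) give a version with an $\ell_1$ proximal setup for functions that are smooth in the Euclidean norm. Random directions are known to benefit from a small Hessian trace (Yue et al., 2023; see also Peng et al., 2026), and Omiya et al. (2026) accelerate random subspace methods. We claim no novelty for the Euclidean-ball case of Theorem 3.2. What is new there is the dependence on the Gaussian width of an arbitrary set.

Affine-invariant accelerated gradient methods pay a regularity constant of the body, which is polynomial in $d$ for the cube (d'Aspremont et al., 2018). The $\ell_\infty$ barrier has been bypassed for structured objectives such as $\ell_\infty$ regression, by Sherman (2017) and by Sidford and Tian (2018). The latter work is the closest to ours in spirit, since it uses randomized coordinate steps to exploit the small Hessian trace of the softmax. We assume no structure beyond convexity and smoothness.

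We use several known ideas: linear coupling (Allen-Zhu and Orecchia, 2017), Gaussian smoothing (Duchi et al., 2012), smoothed support functions as mirror potentials (Abernethy et al., 2014), and augmented Lagrangians (Rockafellar, 1976). The geometric input is the $MM^*$ estimate, stated in Section 3.2.

### 1.3 Assumptions and notation

Throughout, $u$ is a standard Gaussian vector in $\mathbb R^d$, $d\ge2$, and $c,C$ are positive absolute constants. The notations $\tilde O$ and $\tilde\Omega$ hide logarithmic factors. We write $\|X\|_{L_6}=(\mathbb E|X|^6)^{1/6}$ and
$$D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$

A compact convex set $S$ has support function $h_S(\theta)=\max_{z\in S}\langle\theta,z\rangle$ and Gaussian width $w(S)=\mathbb E\,h_S(u)$. Comparing $S$ with two of its points gives
$$\|x-z\|_2\le\sqrt{2\pi}\,w(S)\le3w(S)\qquad(x,z\in S).\tag{2}$$
A convex body is a compact convex set with nonempty interior. If $0$ is interior to $S$, then $\|v\|_S=\min\{\lambda\ge0:v\in\lambda S\}$.

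**Assumption 1** (Convexity and bounded curvature). $\mathcal X$ is a convex body, $f$ is differentiable on $\mathcal X$, and for a known $\Gamma>0$,
$$0\le D_f(y,x)\le\tfrac\Gamma2\|y-x\|_{\mathcal X-\mathcal X}^2\qquad(x,y\in\mathcal X).$$

If $\nabla f$ is $L$-Lipschitz with respect to any norm in which $\mathcal X$ has diameter $R$, one may take $\Gamma=LR^2$. For $C^2$ functions, the best $\Gamma$ is within a factor $4$ of the Frank–Wolfe curvature constant. The function need not be defined outside $\mathcal X$.

**Assumption 2** (Bounded noise). A query at $x$ returns $E_f(x)$ with $|E_f(x)-f(x)|\le\sigma$, where $\sigma>0$ is known. The error may depend arbitrarily on $x$ and on the past. An exact oracle satisfies this for every $\sigma>0$.

## 2 Gradient estimators

Acceleration balances the curvature of $f$ against that of a mirror potential. An exact gradient can point along the stiffest direction of either function. A step along a Gaussian direction feels only the traces of their Hessians. This section makes that precise. All proofs are in the appendices.

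### 2.1 One Gaussian direction per step

Let $\mathcal G(H)$ be the class of convex $\phi:\mathbb R^d\to\mathbb R$ such that
$$\mathbb E\,\phi(x+ru)\le\phi(x)+\tfrac H2r^2\qquad\text{for all }x\in\mathbb R^d,\ r\in\mathbb R .$$

**Lemma 2.1.** *Every convex $C^2$ function with $\operatorname{tr}\nabla^2\phi\le H$ lies in $\mathcal G(H)$. Every $\phi\in\mathcal G(H)$ has the following properties.*

- *(a) $\phi$ is differentiable, and $\nabla\phi$ is $H$-Lipschitz in the Euclidean norm.*
- *(b) $\|D_\phi(x+ru,x)\|_{L_6}\le7Hr^2$ for all $x$ and $r$.*
- *(c) $\mathbb E\,D_\phi(x+qu,x)\le65H\|q\|_{L_6}^2$ for every real random variable $q$, which may depend on $u$.*

We estimate a gradient $g$ by $qu$, where $q$ is a finite-difference approximation of $\langle g,u\rangle$. Suppose that $\|q-\langle g,u\rangle\|_{L_6}\le\bar e$. A standard normal variable has sixth moment $15$, and $2\cdot15^{1/3}<5$, so
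$$\|q\|_{L_6}^2\le5\|g\|_2^2+2\bar e^2.\tag{3}$$

**Lemma 2.2** (Descent). *Let $g=\nabla F(y)$, $\|q-\langle g,u\rangle\|_{L_6}\le\bar e$ and $\beta=1/(1300H)$. Let $\mathcal A$ be an event of probability at least $63/64$, and put $y^+=y-\beta q\mathbf 1_{\mathcal A}u$. If $\mathbb E\,D_F(y^+,y)\le65H\beta^2\|q\|_{L_6}^2$, then*
$$\mathbb E\,F(y^+)\le F(y)-\tfrac\beta4\|g\|_2^2+2\beta\bar e^2 .$$

### 2.2 Smoothing a convex set

For a compact convex set $S$ and $\mu>0$, define $\Phi_{S,\mu}(\theta)=\mathbb E\,h_S(\theta+\mu u)$.

**Lemma 2.3.** *The function $\Phi=\Phi_{S,\mu}$ lies in $\mathcal G(w(S)/\mu)$. Moreover $\Phi\ge h_S$, $\Phi(0)=\mu w(S)$, and $\nabla\Phi(\theta)\in S$ for all $\theta$.*

### 2.3 An occasional full gradient

To handle constraints, we estimate one full gradient per accuracy level.

**Lemma 2.4.** *Let Assumptions 1 and 2 hold on a body $K\ni0$, with $\Gamma=1$. Let $x\in(1-t)K$, where $2\sqrt\sigma\le t\le1$. Then $2d$ queries in $K$ give a vector $\hat g(x)$ such that*
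$$|\langle\hat g(x)-\nabla f(x),v\rangle|\le2d\sqrt\sigma\qquad\text{for all }v\in K-K.$$

## 3 The proposed algorithm: ZO-WA

The basic iteration, which we call zeroth-order width acceleration (ZO-WA), acts on a convex function $F$. Steps 3 and 5 are specified separately for the unconstrained and constrained problems.

> **Algorithm 1: ZO-WA**
>
> **Input:** a compact convex set $Q$; positive numbers $b\ge w(Q)$ and $H$; integers $0\le k_0<T$; a point $x_{k_0}$.
>
> Set $\beta=1/(1300H)$, $\Lambda=4/\beta$, $\mu=650\Lambda b$, $\Phi=\Phi_{Q,\mu}$ and $\theta_{k_0}=0$. For $k=k_0,\dots,T-1$:
>
> 1. Set $z_k=\nabla\Phi(\theta_k)$.
> 2. Set $y_k=x_k+\frac2{k+2}(z_k-x_k)$.
> 3. Draw a fresh Gaussian $u_k$ and form an estimate $q_k$ of $\langle\nabla F(y_k),u_k\rangle$.
> 4. Set $\theta_{k+1}=\theta_k-(k+1)q_ku_k$.
> 5. Obtain $x_{k+1}$ by a descent step from $y_k$.
>
> **Output:** $x_T$.

**Proposition 3.1.** *Let $F$ be convex and differentiable on a convex set containing $Q$ and all iterates. Write $g_k=\nabla F(y_k)$. Suppose that at every step, conditionally on the past,*
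$$\|q_k-\langle g_k,u_k\rangle\|_{L_6}^2\le\Lambda\tau,\qquad \mathbb E\,F(x_{k+1})\le F(y_k)-\frac{\|g_k\|_2^2}\Lambda+\tau.\tag{4}$$
*Then for every $x^\star\in Q$,*
$$\mathbb E\,F(x_T)-F(x^\star)\le\frac{k_0(k_0+1)}{T(T+1)}\big(F(x_{k_0})-F(x^\star)\big)+\frac{1302\Lambda b^2}{T^2}+3\tau T^2 .$$

### 3.1 Unconstrained problems

Take $F=f$, $k_0=0$, $b=w(Q)$ and $\delta=\sqrt{\sigma/H}$, and use
$$q_k=\frac{E_f(y_k+\delta u_k)-E_f(y_k)}\delta,\qquad x_{k+1}=y_k-\beta q_ku_k .$$

**Theorem 3.2.** *Let $f\in\mathcal G(H)$, let Assumption 2 hold on $\mathbb R^d$, and let $Q$ be a compact convex set with $w(Q)>0$. After $2T$ queries,*
$$\mathbb E\,f(x_T)-\min_Qf\le\frac{CH\,w(Q)^2}{T^2}+3\sigma T^2 .$$
*The queries and the output need not lie in $Q$.*

The entrywise bound $\|\nabla^2f\|_1\le H$ implies $\operatorname{tr}\nabla^2f\le H$. Suppose, for example, that $f$ has a minimizer with $\|x^\star\|_1\le R$. Then $T=O(1+R\sqrt{H\log d/\varepsilon})$ iterations suffice, provided $\sigma\le\varepsilon/(6T^2)$. The gradients need not be sparse.

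### 3.2 Arbitrary convex bodies

The geometry enters through the affine invariant
$$\mathfrak m(\mathcal X)=\inf_K\ w(K)\cdot\mathbb E\|u\|_K ,$$
where $K$ ranges over the invertible affine images of $\mathcal X$ that have $0$ in their interior.

Choose coordinates in which $\mathcal X=K$ attains this infimum within a factor $2$, and scale $f$ so that $\Gamma=1$. Let $B=K\cap(-K)$, with norm $\|\cdot\|=\|\cdot\|_B$ and dual norm $\|\cdot\|_*$. Put
$$a=\big\|\,\|u\|\,\big\|_{L_6},\qquad b=w(K),\qquad m=ab .$$

Constraints cause two difficulties. Gaussian steps near the boundary leave $K$, and the gradient at the minimizer can be arbitrarily large. We address the first by optimizing over a shrunken body $Q=(1-t)K$. We address the second by subtracting a gradient estimate $\hat g$, after which a penalty of slope $O(t)$ enforces the constraint. Define
$$\omega(v)=100t\,\mathbb E\Big\|v+\frac{t}{1600a}u\Big\|,\qquad p(x)=\min_{z\in Q}\{\langle\hat g,z\rangle+\omega(x-z)\},$$
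$$F(x)=f(x)-\langle\hat g,x\rangle+p(x).\tag{5}$$
Let $\pi(x)$ be a minimizer in the definition of $p(x)$. Evaluating $p$, $\nabla p$ and $\pi$ takes no queries.

With $\delta=2\sqrt\sigma$, Steps 3 and 5 of Algorithm 1 use
$$q_k=\frac{\|u_k\|}\delta\Big(E_f\Big(y_k+\frac{\delta u_k}{\|u_k\|}\Big)-E_f(y_k)\Big)+\langle\nabla p(y_k)-\hat g,u_k\rangle,\tag{6}$$
$$y_k^+=y_k-\beta q_k\mathbf 1\{\|u_k\|\le2a\}\,u_k.\tag{7}$$
We query $x_k$ and $y_k^+$, and let $x_{k+1}$ be the one with the smaller observed value of $F$. In the next algorithm, $N$ is a sufficiently large absolute integer constant.

> **Algorithm 2: Constrained ZO-WA**
>
> **Input:** accuracy $\varepsilon\in(0,1]$; failure probability $\zeta\in(0,1)$.
>
> Set $J=\lceil\log_4(4/\varepsilon)\rceil$. Let $x^{(1)}$ minimize $\langle\hat g(0),\cdot\rangle$ over $\frac12K$. For $j=2,\dots,J$:
>
> 1. Set $t=2^{-j}$, $Q=(1-t)K$, $\hat x=\frac{1-t}{1-2t}x^{(j-1)}$ and $\hat g=\hat g(\hat x)$.
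> 2. Run Algorithm 1 from $\hat x$ using (5)–(7), with $H=2\cdot10^5a^2$, $k_0=\lceil6m/t\rceil$ and $T=Nk_0$. Make $n_j=J-j+1+\lceil\log_2(1/\zeta)\rceil$ such runs.
> 3. Let $x^{(j)}$ be the point $\pi(x_T)$ with the smallest observed value of $f$ among these runs.
>
> **Output:** $x^{(J)}/(1-2^{-J})$.
>
> If a query outside $K$ is ever requested, stop and output $0$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, with $0<\varepsilon\le\Gamma$ and $\sigma\le c\,\varepsilon^2/(\Gamma\,\mathfrak m(\mathcal X)^2)$. Algorithm 2, applied after the normalization above, makes at most*
$$C\,\mathfrak m(\mathcal X)\sqrt{\Gamma/\varepsilon}\;\log(2/\zeta)$$
*queries, all in $\mathcal X$. With probability at least $1-\zeta$, its output $x\in\mathcal X$ satisfies $f(x)-\min_{\mathcal X}f\le\varepsilon$.*

The bound depends neither on the size of $\nabla f$ nor on an initial optimality gap. We combine it with two results from convex geometry.

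- If $\mathcal X$ is centrally symmetric, then $\mathfrak m(\mathcal X)\le Cd\log d$. This is the $MM^*$ estimate of Figiel and Tomczak-Jaegermann (1979) and Pisier (see Pisier, 1989).
- For every convex body, $\mathfrak m(\mathcal X)\le Cd\log^\alpha d$ with an absolute constant $\alpha$. This follows from the bound on $\mathbb E\|u\|_K$ in isotropic position of Bizeul and Klartag (2025), together with the bound on $w(K)$ of E. Milman (2015).

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, with $\zeta$ fixed, $O(d\log d\,\sqrt{\Gamma/\varepsilon})$ queries suffice on every centrally symmetric convex body. On every convex body, $O(d\log^\alpha d\,\sqrt{\Gamma/\varepsilon})$ queries suffice.*

This does not contradict the lower bounds for gradient methods, which limit the number of points visited. Algorithm 2 visits more than $d$ points and learns only one number at each.

## 4 Boxes, spectral balls and optimality

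**Boxes.** Standard Gaussian moment bounds give $\mathfrak m(B_p^d)\le Cd\sqrt{\min\{p,\log d\}}$ for the unit $\ell_p$ ball, $2\le p\le\infty$. Suppose $f$ is convex and $C^2$, with $\|\nabla^2f\|_1\le H$ on an axis-parallel box whose sides have length at most $R$. Then one may take $\Gamma=HR^2$. Under the conditions on $\varepsilon$ and $\sigma$ in Theorem 3.3, $O(dR\sqrt{H\log d/\varepsilon})$ feasible queries therefore suffice.

On the cube the Gaussian integrals can be avoided (Appendix C). Each iteration then takes $O(d)$ operations, plus a constant number of one-dimensional convex minimizations whose objective costs $O(d)$ to evaluate.

**Spectral balls.** An $n\times n$ Gaussian matrix has expected spectral norm at most $2\sqrt n$ and expected nuclear norm at most $n^{3/2}$. Hence $\mathfrak m\le2n^2=2d$ for the spectral-norm ball.

**Optimality.** Dorn et al. (2026) prove the following lower bound for randomized methods with exact, unrestricted queries. Minimizing convex functions on $\mathbb R^k$ with $L$-Lipschitz gradient and a minimizer in the Euclidean ball of radius $R$, to accuracy $\varepsilon\le cLR^2$, takes $\Omega(k\min\{k,\sqrt{LR^2/\varepsilon}\})$ function values. The next reduction transfers this bound.

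**Proposition 4.1.** *Let $\mathcal X\subset\mathbb R^d$ be an $\ell_p$ ball with $2\le p\le\infty$, or the spectral-norm ball of square matrices. There is $k\ge cd$ with the following property. Any zeroth-order method for Assumption 1 on $\mathcal X$ yields a method for the Euclidean problem above with $L=\Gamma/16$ and $R=1$, using the same number of queries and making the same error.*

These bodies therefore need $\Omega(d\min\{d,\sqrt{\Gamma/\varepsilon}\})$ queries when $\varepsilon\le c\Gamma$. For $\Gamma/d^2\le\varepsilon\le c\Gamma$, Theorem 3.3 is optimal up to a constant on spectral balls and on $\ell_p$ balls with fixed finite $p\ge2$. On the cube it is optimal up to $\sqrt{\log d}$.

## 5 Conclusion

When function values are counted, the accelerated Euclidean rate holds on every convex body, up to logarithmic factors. Random directions replace the largest eigenvalues of two Hessians by their traces, and the $MM^*$ estimate controls the product of those traces.

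The result concerns query complexity. For a general body we do not bound the cost of finding good coordinates or of evaluating $\Phi$ and $p$. The constants are not optimized, and we report no experiments. Unlike the method of Cai et al. (2021), ours updates all coordinates at each step. Whether the same rate is possible on the cube with sublinear work per query remains open.

## References

- Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.
- Allen-Zhu, Z. and Orecchia, L. Linear coupling: an ultimate unification of gradient and mirror descent. *ITCS*, 2017.
- Bizeul, P. and Klartag, B. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511, 2025.
- Cai, H., Lou, Y., McKenzie, D., and Yin, W. A zeroth-order block coordinate descent algorithm for huge-scale black-box optimization. *ICML*, 2021.
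- Cai, H., McKenzie, D., Yin, W., and Zhang, Z. Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling. *SIAM J. Optim.*, 2022.
- d'Aspremont, A., Guzmán, C., and Jaggi, M. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., and Gasnikov, A. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- Duchi, J., Bartlett, P., and Wainwright, M. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- Figiel, T. and Tomczak-Jaegermann, N. Projections onto Hilbertian subspaces of Banach spaces. *Israel J. Math.*, 1979.
- Gorbunov, E., Dvurechensky, P., and Gasnikov, A. An accelerated method for derivative-free smooth stochastic convex optimization. *SIAM J. Optim.*, 2022.
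- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- Jaggi, M. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- Lee, Y. T., Sidford, A., and Vempala, S. Efficient convex optimization with membership oracles. *COLT*, 2018.
- Milman, E. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*, 2015.
- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Omiya, G., Poirion, P.-L., and Takeda, A. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.
- Peng, Y., Tang, Z., and Jia, W. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
- Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
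- Rockafellar, R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1976.
- Sherman, J. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- Sidford, A. and Tian, K. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. *FOCS*, 2018.
- Wang, Y., Du, S., Balakrishnan, S., and Singh, A. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.
- Yue, P., Yang, L., Fang, C., and Lin, Z. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.

## A Proofs for Section 2

**Proof of Lemma 2.1.** For the first claim, Gaussian integration by parts gives
$$\frac{d}{dr}\mathbb E\,\phi(x+ru)=r\,\mathbb E\operatorname{tr}\nabla^2\phi(x+ru)\le rH\qquad(r\ge0).$$

(a) Convolution with a smooth, compactly supported probability density preserves $\mathcal G(H)$. For a smooth member of the class, apply Fatou's lemma to $D_\phi(x+ru,x)/r^2$ as $r\to0$. This gives $\operatorname{tr}\nabla^2\phi\le H$, and hence $0\preceq\nabla^2\phi\preceq HI$. Passing to the limit, both $\phi$ and $\frac H2\|\cdot\|_2^2-\phi$ are convex for every $\phi\in\mathcal G(H)$. This implies (a).

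(b) Put $\chi(v)=D_\phi(x+rv,x)$ and $\lambda=|r|\sqrt{H/2}$. The function $\chi$ is nonnegative and has an $Hr^2$-Lipschitz gradient, so $\|\nabla\chi\|_2^2\le2Hr^2\chi$. Thus $\sqrt\chi$ is $\lambda$-Lipschitz. Also $\mathbb E\sqrt{\chi(u)}\le(\mathbb E\chi(u))^{1/2}\le\lambda$. Gaussian concentration gives
$$\mathbb P\big(\sqrt{\chi(u)}>\lambda(1+\rho)\big)\le e^{-\rho^2/2}\qquad(\rho\ge0).$$
Hence $\chi(u)$ is stochastically dominated by $Hr^2(1+2\mathcal E)$, where $\mathcal E$ is a standard exponential variable. Since $\|\mathcal E\|_{L_6}=720^{1/6}<3$, (b) follows.

(c) We may assume $0<r:=\|q\|_{L_6}<\infty$. Put
$$Z(\rho)=D_\phi(x+\rho u,x)+D_\phi(x-\rho u,x).$$
By convexity, $D_\phi(x+qu,x)\le Z(\rho)$ whenever $|q|\le\rho$. So the event $|q|\le r$ contributes at most $\mathbb EZ(r)\le Hr^2$.

For $i\ge0$, the event $2^ir<|q|\le2^{i+1}r$ has probability at most $2^{-6i}$. By Hölder's inequality and (b), it contributes at most
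$$2^{-5i}\,\|Z(2^{i+1}r)\|_{L_6}\le56Hr^2\,8^{-i}.$$
All the contributions sum to at most $65Hr^2$. ∎

**Proof of Lemma 2.2.** By Cauchy–Schwarz,
$$\mathbb E[\langle g,u\rangle^2\mathbf 1_{\mathcal A^c}]\le\tfrac{\sqrt3}8\|g\|_2^2\le\tfrac14\|g\|_2^2.$$
Therefore
$$\mathbb E[q\mathbf 1_{\mathcal A}\langle g,u\rangle]\ge\tfrac34\|g\|_2^2-\bar e\|g\|_2\ge\tfrac12\|g\|_2^2-\bar e^2 .$$
The hypothesis and (3) give $\mathbb E\,D_F(y^+,y)\le\frac\beta{20}(5\|g\|_2^2+2\bar e^2)$. Substitute both bounds into the expectation of
$$F(y^+)=F(y)-\beta q\mathbf 1_{\mathcal A}\langle g,u\rangle+D_F(y^+,y).\qquad∎$$

**Proof of Lemma 2.3.** Convexity and the value at $0$ are immediate, and $\Phi\ge h_S$ is Jensen's inequality. Let $\mu'=\sqrt{\mu^2+r^2}$. Since $h_S$ is sublinear,
$$\mathbb E\,\Phi(\theta+ru)=\mathbb E\,h_S(\theta+\mu'u)\le\Phi(\theta)+(\mu'-\mu)w(S)\le\Phi(\theta)+\frac{r^2w(S)}{2\mu}.$$
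Finally, $\langle\nabla\Phi(\theta),v\rangle\le\Phi(\theta+v)-\Phi(\theta)\le h_S(v)$ for every $v$. Hence $\nabla\Phi(\theta)\in S$. ∎

**Proof of Lemma 2.4.** By Auerbach's lemma there is a basis $v_1,\dots,v_d\in K-K$ in which every element of $K-K$ has coefficients in $[-1,1]$. Write $v_i=v_i'-v_i''$ with $v_i',v_i''\in K$, and set $\delta=2\sqrt\sigma$. Define $\hat g(x)$ by
$$\langle\hat g(x),v_i\rangle=\frac{E_f(x+\delta v_i')-E_f(x+\delta v_i'')}\delta .$$
The queries lie in $(1-t)K+tK=K$. Since $K\subset K-K$, both Taylor remainders lie in $[0,\delta^2/2]$. The error along $v_i$ is therefore at most $\delta/2+2\sigma/\delta=2\sqrt\sigma$. Sum over $i$. ∎

## B Proofs for Section 3

**Proof of Proposition 3.1.** Put $\alpha_k=k+1$, $A_k=k(k+1)/2$ and $\bar e=\sqrt{\Lambda\tau}$. Then
$$A_{k+1}=A_k+\alpha_k,\qquad A_{k+1}y_k=A_kx_k+\alpha_kz_k,\qquad\alpha_k^2\le2A_{k+1}.$$
Define
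$$W_k=\Phi(\theta_k)-\langle\theta_k,x^\star\rangle,\qquad V_k=A_k\big(F(x_k)-F(x^\star)\big)+W_k .$$
Lemma 2.3 gives $z_k\in Q$, $W_k\ge0$, $W_{k_0}\le\mu b$ and $\Phi\in\mathcal G(b/\mu)$.

Condition on the past. By Step 4,
$$W_{k+1}-W_k=-\alpha_kq_k\langle u_k,z_k-x^\star\rangle+D_\Phi(\theta_{k+1},\theta_k).$$
By Cauchy–Schwarz and (2), the first term has expectation at most
$$-\alpha_k\langle g_k,z_k-x^\star\rangle+3\alpha_k\bar eb .$$
By Lemma 2.1(c), (3) and the choice of $\mu$, the second has expectation at most
$$\frac{65b}\mu\alpha_k^2\big(5\|g_k\|_2^2+2\bar e^2\big)\le A_{k+1}\Big(\frac{\|g_k\|_2^2}\Lambda+0.4\,\tau\Big).$$

Convexity of $F$ and the identity $A_k(y_k-x_k)+\alpha_k(y_k-x^\star)=\alpha_k(z_k-x^\star)$ give
$$A_{k+1}F(y_k)\le A_kF(x_k)+\alpha_kF(x^\star)+\alpha_k\langle g_k,z_k-x^\star\rangle .$$
Add these bounds to $A_{k+1}$ times the second inequality of (4). All terms involving $g_k$ cancel, and
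$$\mathbb E\,V_{k+1}\le V_k+1.4A_{k+1}\tau+3\alpha_k\bar eb .$$

Now take full expectations, sum over $k$, and divide by $A_T\ge T^2/2$:
$$\mathbb E\,F(x_T)-F(x^\star)\le\frac{A_{k_0}}{A_T}\big(F(x_{k_0})-F(x^\star)\big)+\frac{1300\Lambda b^2}{T^2}+1.4\,T\tau+3b\sqrt{\Lambda\tau}.$$
The last term is at most $1.5\Lambda b^2/T^2+1.5\,\tau T^2$. ∎

**Proof of Theorem 3.2.** We have
$$|q_k-\langle g_k,u_k\rangle|\le\frac{D_f(y_k+\delta u_k,y_k)+2\sigma}\delta.$$
By Lemma 2.1(b), the $L_6$ norm of this error is at most $\bar e=9\sqrt{H\sigma}$. By Lemma 2.1(c), we may apply Lemma 2.2 with $\mathcal A$ the whole space. Since $2\beta\bar e^2\le\sigma$ and $\bar e^2\le\Lambda\sigma$, condition (4) holds with $\tau=\sigma$. Apply Proposition 3.1 with $k_0=0$. ∎

For the rest of this appendix we use the normalization of Section 3.2. Since $B\subset K\subset K-K$, we have $D_f(y,x)\le\frac12\|y-x\|^2$ on $K$. We also have
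$$d/2\le m\le C\,\mathfrak m(\mathcal X),\qquad\|x-z\|\le3m\quad(x,z\in K).\tag{8}$$
These three inequalities are verified as follows.

- From $\|u\|_2^2\le\|u\|_Kh_K(u)$ and Cauchy–Schwarz, $m\ge w(K)\,\mathbb E\|u\|_K\ge(\mathbb E\|u\|_2)^2\ge d/2$.
- The upper bound on $m$ follows from $\|u\|\le\|u\|_K+\|-u\|_K$ and the equivalence of the Gaussian moments of a norm.
- For a Euclidean unit vector $v$, conditioning on $\langle u,v\rangle$ gives $\|v\|^2\le\mathbb E\|u\|^2\le a^2$. Together with (2), this gives the last inequality.

Our first lemma passes from a body to a slightly larger one. The loss is quadratic in the dilation and does not involve the size of the gradient.

**Lemma B.1.** *Let $K'\subset K$ be a convex body containing $0$, and let $0<r\le\frac12$ and $\lambda=1-r$. If $z\in K'$ and $f(\lambda z)\le\min_{\lambda K'}f+\eta$, then*
$$f(z)\le\min_{K'}f+2\eta+2r^2 .$$

*Proof.* Let $x^\star$ minimize $f$ over $K'$. Write $f=f(x^\star)+\ell+D$, where
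$$\ell(x)=\langle\nabla f(x^\star),x-x^\star\rangle,\qquad D(x)=D_f(x,x^\star).$$
Both functions are nonnegative on $K'$. From $f(\lambda z)\le f(\lambda x^\star)+\eta$ and $D(\lambda x^\star)\le r^2/2$ we get
$$\lambda\ell(z)+D(\lambda z)\le\eta+r^2/2 .$$
The point $\lambda z$ is the midpoint of $z$ and $(1-2r)z\in K'$. Assumption 1 therefore gives
$$D(z)+D((1-2r)z)-2D(\lambda z)\le r^2 .$$
Since $2\lambda\ge1$, we conclude that $\ell(z)+D(z)\le2\lambda\ell(z)+2D(\lambda z)+r^2\le2\eta+2r^2$. ∎

**Lemma B.2** (One run). *There are absolute constants $N$ and $c_0$ with the following property. Let $0<t\le\frac14$, $Q=(1-t)K$ and $\sigma\le c_0t^4/m^2$. Suppose $\hat x\in Q$ satisfies $f(\hat x)-\min_Qf\le12t^2$. Then one run in Step 2 of Algorithm 2 makes $O(m/t)$ queries, all in $K$, and*
$$\mathbb E\,f(\pi(x_T))-\min_Qf\le t^2/4 .$$

*Proof.* Each iteration makes four queries, and $T\le7Nm/t$. We fix $N$ in Step 5 below. Given $N$, we use (8) to choose $c_0$ so small that
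$$2d\sqrt\sigma\le t/2,\qquad9\sigma T^2\le t^2/32.\tag{9}$$

Let $x^\star$ minimize $f$ over $Q$, and put $f^\star=f(x^\star)$ and $g^\star=\nabla f(x^\star)$. Write $f=f^\star+\ell+D$ as in Lemma B.1. Then $\ell\ge0$ on $Q$ and $D\ge0$ on $K$. Note that $Q+tB\subset K$.

*Step 1: gradients at nearly optimal points.* Suppose $x+\frac t2B\subset K$. For every $v\in B$,
$$0\le D\big(x-\tfrac t2v\big)\le D(x)-\tfrac t2\langle\nabla f(x)-g^\star,v\rangle+\tfrac{t^2}8 .$$
Hence
$$\|\nabla f(x)-g^\star\|_*\le\frac{2D(x)}t+\frac t4.\tag{10}$$
Apply this at $\hat x$, where $D(\hat x)\le12t^2$. With Lemma 2.4 and (9), it gives $\|\hat g-g^\star\|_*\le25t$.

*Step 2: the penalty.* Apply Lemma 2.3 to the dual ball of radius $100t$. It shows that
$$\omega\in\mathcal G(160000a^2),\qquad\omega(v)\ge100t\|v\|,\qquad\omega(0)\le t^2/16,\qquad\|\nabla\omega\|_*\le100t.\tag{11}$$
The function $p$ is convex, being a partial minimum of a jointly convex function. It satisfies
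$$p(x+v)-p(x)\le\omega(x-\pi(x)+v)-\omega(x-\pi(x)).$$
Therefore $p\in\mathcal G(160000a^2)$ and $\|\nabla p\|_*\le100t$.

For $x\in Q$, taking $z=x$ in the definition of $p$ gives
$$F(x)\le f(x)+t^2/16.\tag{12}$$
For $x\in K$, put $z=\pi(x)$ and $v=x-z$. Then
$$F(x)-f^\star=\ell(z)+D(x)+\langle g^\star-\hat g,v\rangle+\omega(v)\ \ge\ \ell(z)+D(x)+75t\|v\|.\tag{13}$$
All three terms on the right are nonnegative.

*Step 3: feasibility.* We show by induction that $x_k\in K$ and $F(x_k)\le F(\hat x)+2\sigma(k-k_0)$. This holds at $k=k_0$. Assume it holds at $k$.

By (9) and (12), $F(x_k)-f^\star\le13t^2$. So (13) gives
$$D(x_k)\le13t^2,\qquad\|x_k-\pi(x_k)\|\le t/5.\tag{14}$$
Since $z_k\in Q$, both $x_k$ and $y_k$ lie in the convex set $Q+\frac t5B$. Thus $x_k+\frac t2B\subset K$ and $y_k+\frac t2B\subset K$.

By (10), $\|\nabla f(x_k)-g^\star\|_*\le27t$. By (8) and the choice of $k_0$, $\|y_k-x_k\|\le t$. Consequently
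$$D(y_k)\le13t^2+27t^2+t^2/2\le41t^2 .$$
A second use of (10) gives $\|\nabla f(y_k)-g^\star\|_*\le83t$. Hence $g_k=\nabla F(y_k)$ satisfies
$$\|g_k\|_*\le83t+25t+100t=208t .$$

The probe in (6) is at distance $\delta\le t/2$ from $y_k$, so it lies in $K$. Moreover
$$|q_k-\langle g_k,u_k\rangle|\le\Big(\frac\delta2+\frac{2\sigma}\delta\Big)\|u_k\|=2\sqrt\sigma\,\|u_k\|.\tag{15}$$
In particular $|q_k|\le210t\|u_k\|$, and so
$$\|y_k^+-y_k\|\le840\,\beta a^2t\le t/2 .$$
Thus $y_k^+\in K$. The selection rule gives
$$F(x_{k+1})\le\min\{F(x_k),F(y_k^+)\}+2\sigma,\tag{16}$$
which completes the induction. In particular, (14) also holds at $k=T$.

*Step 4: descent.* By (15) we may take $\bar e=2a\sqrt\sigma$. The event $\mathcal A=\{\|u_k\|\le2a\}$ has probability at least $63/64$, by Markov's inequality for the sixth moment.

We have $D_F=D_f+D_p$. The first term satisfies $D_f(y_k^+,y_k)\le2a^2\beta^2q_k^2$, and Lemma 2.1(c) applies to the second. Together,
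$$\mathbb E\,D_F(y_k^+,y_k)\le(2+65\cdot160000)\,a^2\beta^2\|q_k\|_{L_6}^2\le65H\beta^2\|q_k\|_{L_6}^2 .$$
Also $2\beta\bar e^2\le\sigma$ and $\bar e^2\le\Lambda\sigma$. So Lemma 2.2 and (16) give (4) with $\tau=3\sigma$.

*Step 5: conclusion.* By (12) and (13),
$$f^\star\le F(x^\star)\le f^\star+t^2/16,\qquad F(\hat x)-F(x^\star)\le13t^2 .$$
Furthermore, $\Lambda b^2$ is an absolute constant times $m^2$, and $T\ge6Nm/t$. Proposition 3.1 and (9) now give
$$\mathbb E\,F(x_T)-f^\star\le\frac{t^2}{16}+\frac{26t^2}{N^2}+\frac{Ct^2}{N^2}+\frac{t^2}{32},$$
where $C$ depends on neither $N$ nor $c_0$. Fix $N$ so that the right side is at most $t^2/8$.

Let $z=\pi(x_T)$ and $v=x_T-z$. By (14), $\|v\|\le t/5$, so $z+2v\in K$. Assumption 1 at the midpoint $x_T$ gives
$$D(z)+D(z+2v)-2D(x_T)\le\|v\|^2 .$$
Using (13), we obtain
$$f(z)-f^\star\le\ell(z)+2D(x_T)+\|v\|^2\le2\big(F(x_T)-f^\star\big).$$
Take expectations. ∎

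**Proof of Theorem 3.3.** After normalization, $\Gamma=1$ and $\varepsilon/16<4^{-J}\le\varepsilon/4$. If $c$ is small enough, (8) shows that $2d\sqrt\sigma\le\frac18$ and that the noise condition of Lemma B.2 holds at every stage.

Call stage $j$ *successful* if $x^{(j)}$ minimizes $f$ over $(1-2^{-j})K$ to within $4^{-j}$.

Stage 1 is always successful. Indeed, for every $x\in\frac12K$, Assumption 1 and Lemma 2.4 give
$$f(x^{(1)})-f(x)\le\langle\nabla f(0),x^{(1)}-x\rangle+\tfrac18\le2d\sqrt\sigma+\tfrac18\le\tfrac14 .$$

Suppose stage $j-1$ is successful, and let $t=2^{-j}$. Apply Lemma B.1 with $K'=Q$, $r=t/(1-t)\le4t/3$ and $\eta=4t^2$. It gives $f(\hat x)-\min_Qf\le12t^2$.

By Lemma B.2, no infeasible query is requested in stage $j$. By the same lemma and Markov's inequality, each run has error at most $t^2/2$ with probability at least $\frac12$, conditionally on the earlier runs. Choosing the best observed value loses at most $2\sigma\le t^2/2$. So stage $j$ fails with conditional probability at most $2^{-n_j}$. These probabilities sum to at most $\zeta$.

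If stage $J$ is successful, apply Lemma B.1 with $K'=K$, $r=2^{-J}$ and $\eta=4^{-J}$. The output then has error at most $4\cdot4^{-J}\le\varepsilon$.

Finally, since $d\le2m$, the number of queries is at most
$$2d+\sum_{j=2}^J\big(2d+Cn_jm2^j\big)=O\big(m\,2^J\log(2/\zeta)\big).$$
Use $2^J<4/\sqrt\varepsilon$ and (8), and undo the normalization. ∎

## C Proofs for Section 4

**Proof of Proposition 4.1.** We use the Dvoretzky–Milman theorem in its dual form (see Pisier, 1989). It states that if a symmetric convex body satisfies $\mathcal X\subset\rho B_2^d$, then for some $k\ge c(w(\mathcal X)/\rho)^2$ there is a linear map $P$ with
$$B_2^k\subset P\mathcal X\subset2B_2^k .$$

As shown after (8), $w(\mathcal X)\ge d/(2\,\mathbb E\|u\|_{\mathcal X})$. For the spectral ball this gives $w\ge n^{3/2}/4$, while $\rho=\sqrt n$. For the $\ell_p$ ball, $\rho=d^{1/2-1/p}$ and $w\ge d^{-1/p}\,\mathbb E\|u\|_1\ge cd^{1-1/p}$. In both cases $k\ge cd$.

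Let $\phi$ be an instance of the Euclidean problem, and put $f=\phi\circ P$. Since $\|Pv\|_2\le4\|v\|_{\mathcal X-\mathcal X}$, Assumption 1 holds with $\Gamma=16L$. Also $\min_{\mathcal X}f=\min\phi$, because $P\mathcal X$ contains a minimizer of $\phi$. Each query to $f$ is one query to $\phi$, and an output $x$ for $f$ yields the output $Px$ for $\phi$ with the same error. ∎

**Explicit formulas on the cube.** Appendix B remains valid if $a$ and $b$ are replaced by upper bounds of the same order. It uses $\omega$ only through (11). It uses $\Phi$ only through the properties
$$\Phi\in\mathcal G(b/\mu),\qquad\Phi\ge h_Q,\qquad\Phi(0)\le\mu b,\qquad\nabla\Phi\in Q.$$

For $K=[-1,1]^d$, take $b=d$ and $a=C\sqrt{\log2d}$. With $\nu=t/(1600\log2d)$, direct calculation verifies all of these properties for
$$\Phi(\theta)=(1-t)\sum_i\sqrt{\theta_i^2+\mu^2},\qquad\omega(v)=100t\nu\log\sum_i2\cosh(v_i/\nu).$$

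To evaluate $p$, use the identity $\log S=\min_\gamma(e^{-\gamma}S+\gamma-1)$. The resulting problem is jointly convex in $(z,\gamma)$. For fixed $\gamma$ it separates over the coordinates of $z$, and each coordinate is given by an inverse hyperbolic sine followed by clipping. Only the scalar minimization over $\gamma$ remains. Finally, $\nabla p(x)=\nabla\omega(x-\pi(x))$.
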